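# When EM Meets Kernel Smoothing: The Complexity of Learning Social Item Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Social Item Graph (SIG) represents social influence and item inference by weighted hyperedges. Its weights are learned with the smoothed EM algorithm (EMS) of Silverman, Jones, Wilson and Nychka, so the learned model is a fixed point of an iteration. This paper studies the complexity of that estimator. For every fixed symmetric unimodal kernel other than the identity, we prove that finding an EMS fixed point to a constant accuracy is PPAD-complete, deciding whether the fixed point is unique is coNP-hard, and deciding whether the iteration converges is PSPACE-hard. These results hold when each purchase has boundedly many possible causes and each hyperedge is tried boundedly often. They also hold for the original EMS algorithm for Poisson data. All three follow from a simulation theorem: a suitable purchase log makes EMS execute any prescribed network of smooth local rules. Finally, we adapt nonlinear smoothing to SIG and obtain a learning algorithm with a unique solution and a global $O(1/t)$ rate.

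## 1 Introduction

Seed selection for viral marketing depends on the activation probabilities supplied to it. In the SIG model of Hung et al. [1], these probabilities belong to hyperedges between purchase actions. A log does not reveal which hyperedge caused a purchase, and most hyperedges are tried only a few times. Hung et al. handle both difficulties with EMS [2], which follows each EM step by kernel smoothing. They analyze the hardness of seed selection, but give no guarantee for this learning stage.

To see the difficulty, suppose that a customer buys a lens shortly after she has bought a camera and a friend has bought the same lens. The E-step divides the credit between item inference and social influence. The S-step passes part of that credit to similar hyperedges, which then compete for other purchases. Without smoothing, this feedback increases a likelihood. With smoothing, that guarantee is lost.

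Three questions arise. Can the EMS estimate be computed efficiently, by any method? Can one tell whether it is unique? Can one tell whether the iteration will converge? An example on which the iteration fails would not settle them, since a damped iteration, a different solver or a test on the data might still succeed.

The contributions of this paper are as follows.

- We show that EMS, with any fixed nontrivial kernel, simulates arbitrary bounded-degree networks of smooth rules, using a log of linear size (Theorem 1).
- We prove that computing the EMS estimate is PPAD-complete at constant accuracy (Theorem 2). Without smoothing the task takes polynomial time (Corollary 2), so this is a dichotomy over kernels.
- We prove that uniqueness is coNP-hard and convergence is PSPACE-hard to decide (Theorems 3 and 4). Hence neither has a necessary and sufficient condition checkable in polynomial time, unless P = NP.
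- We give a smoothing scheme for SIG that converges to a unique solution, at a rate independent of the kernel (Theorem 5).

Section 2 discusses earlier work, and Section 3 defines the learning model. Section 4 proves the simulation theorem, and Section 5 derives the hardness results. Section 6 presents the convergent algorithm, and Section 7 concludes.

## 2 Related Work

Saito et al. [3] applied EM to the independent cascade model, whose likelihood is log-concave after a change of variables [4]. Hung et al. [1] extended this approach to hyperedges and added smoothing.

EMS was introduced for stereology and emission tomography [2]. Nychka [5] related it to penalized likelihood. Fixed points are known to exist in the discrete [6] and continuous [7] settings, and Fan et al. [8] obtained convergence for sufficiently large bandwidth on a bounded domain. The survey [9] reports that experiments suggest a unique limit point, but that no such result has been provided. These works do not address computational complexity. Eggermont and LaRiccia [10, 11] restored an objective function for Poisson data by adding a geometric-mean smoother. Section 6 adapts their idea, together with the divergence argument of Csiszár and Tusnády [12], to the SIG likelihood.

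Our reduction borrows ideas from other areas. Averaging weak selection over fast mixing is the strong-migration limit of population genetics [13], and it leads to replicator equations. Andrade et al. [14] showed that replicator dynamics of games can approximate arbitrary flows, and Papadimitriou and Vishnoi [15] proved PSPACE-hardness for limit cycles of general dynamical systems. There, the payoffs or the vector field can be chosen freely. Here the kernel is fixed and only the data can be chosen. The new step is to show that smoothing lets a purchase depend on a group of hyperedges while exerting almost no net force on it. The handshake in Theorem 4 follows the theory of speed-independent circuits [16].

## 3 The Learning Model

**Definition 1.** A *log* on hyperedges $1,\dots,n$ is a list of trials. A trial consists of a nonempty *candidate set* $E$ of hyperedges and an outcome, success or failure. Let $m_E$ count the successes with candidate set $E$, and let $N_e$ count the trials whose candidate set contains $e$. The log is *regular* if every singleton $\{e\}$ has at least one success and one failure. It is *$D$-bounded* if all candidate sets have size at most $D$ and all $N_e\le D$.

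Every such log can occur in a SIG. Give the hyperedges a common destination and disjoint source sets of equal size, and let each trial activate exactly the sources of its candidates.

Smoothing uses an embedding of the hyperedges in Euclidean space. We regard this embedding as part of the input, and do not model the dimension reduction that produces it in [1]. The lower bounds need only equally spaced points on a line.

**Definition 2.** A *kernel* is a nonnegative sequence $(\kappa_j)_{j\in\mathbb Z}$ that is symmetric, nonincreasing in $|j|$ and sums to 1. It is *nontrivial* if $\kappa_1>0$. Its smoothing matrix is
$$S_{ee'}=\frac{\kappa_{e-e'}}{\sum_{l=1}^n\kappa_{e-l}}.$$

Gaussian kernels of every bandwidth are nontrivial. The only trivial kernel gives $S=I$.

**Definition 3.** For $p\in(0,1]^n$, one EMS iteration of [1] is $p\mapsto\Psi(p)$, where
$$K_e(p)=\sum_{E\ni e}\frac{m_E\,p_e}{1-\prod_{e'\in E}(1-p_{e'})},\qquad \Psi(p)_e=\frac{(SK(p))_e}{(SN)_e}.\tag{1}$$
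An *$\eta$-fixed point* is a vector $p$ with $\|\Psi(p)-p\|_\infty\le\eta$.

For a regular $D$-bounded log, $1\le K_e\le N_e$. Thus $\Psi$ takes values in $[1/D,1]^n$ and has a fixed point by Brouwer's theorem.

## 4 Simulating Networks by EMS

A *rule* is a smooth function $\mathbb R^q\to[-1,1]$ for some $q\ge1$. Let $\mathcal F$ be a finite set of rules.

**Definition 4.** An *$(\mathcal F,\Delta)$-network* has nodes $1,\dots,k$. Each node $i$ applies a rule $f_i\in\mathcal F$ to a list $J_i$ of distinct nodes that begins with $i$. Each node occurs in at most $\Delta$ lists. This defines $f:\mathbb R^k\to[-1,1]^k$. A point $\xi^*$ is a *rest point* if $f\equiv\xi^*$ on its *box* $\{\xi:\|\xi-\xi^*\|_\infty\le1/4\}$.

A rule may ignore some of its arguments. Throughout, $\delta=1/20$.

**Theorem 1.** *Fix a nontrivial kernel, $\mathcal F$ and $\Delta$. There are constants $D$, $\varepsilon\in(0,1)$ and $\eta>0$ with the following property. From any $(\mathcal F,\Delta)$-network one can construct, in polynomial time, a regular $D$-bounded log with $n=O(k)$. The log has a continuous readout $\xi:(0,1]^n\to\mathbb R^k$, computable to within $\delta$ in polynomial time, such that:*

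*(a) The readout of every $\eta$-fixed point satisfies $\|f(\xi)-\xi\|_\infty\le\delta$.*

*(b) Let $p^0$ be any constant vector, $p^{t+1}=\Psi(p^t)$ and $\xi^t=\xi(p^t)$. Then $\|\xi^2\|_\infty\le\delta$, and for all $t\ge2$,*
$$\|\xi^{t+1}-(1-\varepsilon)\xi^t-\varepsilon f(\xi^t)\|_\infty\le\varepsilon\delta.\tag{2}$$

*(c) For each rest point, exactly one fixed point of $\Psi$ has its readout in the box. If $\xi^t$ lies in that box for some $t\ge2$, then $p^t$ converges to this fixed point.*

### 4.1 Construction of the Log

Each node is represented by two blocks of hyperedges that compete for the same purchases. Its state is the share $x_i\in[0,1]$ held by the first block, and its readout is $\xi_i=8x_i-4$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. We want the shares to follow the field
$$V_i(x)=\tfrac12-x_i+x_i(1-x_i)\pi_i(x),\qquad \pi_i(x)=\frac{\chi(\xi_i)f_i(\xi)}{8x_i(1-x_i)}.$$
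Each $\pi_i$ extends smoothly to the closed cube, and
$$8V_i=\chi(\xi_i)f_i(\xi)-\xi_i.\tag{3}$$
For a field $W$, write $\|W\|_{C^1}=\sup_x\max_i\big(|W_i|+\sum_l|\partial_lW_i|\big)$.

**Lemma 1.** *Rational linear combinations of the functions $x\mapsto1/(q+v\cdot x)$, with rational $v\in[0,1/10]^q$, are dense in $C^1([0,1]^q)$.*

*Proof.* These functions depend smoothly on $v$ as elements of $C^1$. Their closed span therefore contains all their partial derivatives in $v$ at $v=0$, which are nonzero multiples of the monomials in $x$. Polynomials are dense in $C^1$ of a cube. ∎

For each rule, fix a finite sum of terms $c/(q+v\cdot x)$, with rational $c\ne0$, that is within $\delta/100$ of the corresponding $\pi_i$ in $C^1$.

**Blocks.** A block consists of $2M$ consecutive hyperedges. For $1\le j,l\le2M$, define
$$B_{jl}=\kappa_{j-l},\qquad u_j=\begin{cases}1&j\le M,\\2&j>M,\end{cases}\qquad r=Bu,\qquad Z=u\cdot r.$$
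Note that $\kappa_0\le r_j\le2$. The *mass* of an index set $I$ is $\frac1M\sum_{j\in I}r_j$, and its *sensitivity* is $\frac1M\sum_{j\in I}r_j^2$.

Mass will determine how much a set contributes to the denominator in (1). Sensitivity will determine how strongly the credit it receives moves its block. The next lemma shows that the two can be chosen independently.

For $a\in[1,1.1]$ and $s\in[1.4,1.6]$, let $I(a,s)$ consist of the first $\lfloor(2a-s)M\rfloor$ indices of the left half and the first $\lfloor(s-a)M/2\rfloor$ indices of the right half.

**Lemma 2.** *As $M\to\infty$, the mass of $I(a,s)$ tends to $a$ and its sensitivity tends to $s$. Moreover, $\frac1M\sum_jr_j\to3$ and $Z/M\to5$.*

*Proof.* Extended by zero, $u$ has total variation 4. Hence
$$\sum_{j=1}^{2M}|r_j-u_j|\le\sum_{l\in\mathbb Z}\kappa_l\min(4|l|,4M)=o(M)$$
by dominated convergence. So $r$ may be replaced by $u$ in each limit. The first two limits become $(2a-s)+(s-a)=a$ and $(2a-s)+2(s-a)=s$. The last two are immediate. ∎

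Node $i$ receives two blocks, with hyperedges $(i,+,j)$ and $(i,-,j)$. Put $\Gamma$ *gap hyperedges* between consecutive blocks and at both ends, where $\sum_{|j|>\Gamma}\kappa_j\le\varepsilon^2$.

**Candidate sets.** We use the following sets $E$, with weights $y_E$. Weights of coinciding sets are added.

1. Each pair $\{(i,+,j),(i,-,j)\}$ has weight $u_j$.
2. Each singleton in a block has weight $5\varepsilon/6$. Each gap singleton has weight $\varepsilon^2$.
3. Each term $c/(q+v\cdot x)$ in the approximation of $\pi_i$ gives a *probe* $P$, owned by $i$, of weight $\varepsilon Y_P$, where $Y_P=50M|c|$. For each $l\in J_i$, the probe contains $I(1,3/2)$ from block $(l,-)$ and $I(1+v_l,s_l)$ from block $(l,+)$. Here $s_i=3/2+\operatorname{sign}(c)/10$, and $s_l=3/2$ for $l\ne i$.

Let $a^\pm_{Pl}$ and $s^\pm_{Pl}$ be the mass and sensitivity of $P$ in block $(l,\pm)$. Define
$$\widehat V_i(x)=\frac{5\sum_jr_j}{6Z}(1-2x_i)+x_i(1-x_i)\sum_P\frac{Y_P}{Z}\cdot\frac{s^+_{Pi}-s^-_{Pi}}{\sum_l\big(a^+_{Pl}x_l+a^-_{Pl}(1-x_l)\big)}.\tag{4}$$

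By Lemma 2, the first term tends to $1/2-x_i$. The summand of a probe tends in $C^1$ to $c/(q+v\cdot x)$ if $i$ owns it, and to zero otherwise. Each node meets boundedly many probes, which come from finitely many types. We can therefore fix $M$, independently of the network, so that all the sets $I(a,s)$ used are nonempty and
$$\|\widehat V-V\|_{C^1}\le\delta/16.\tag{5}$$

**Counts.** The constant $\varepsilon$ is the reciprocal of a large integer, chosen after $M$. Constants in $O(\cdot)$ may depend on $\kappa,\mathcal F,\Delta$ and $M$, but not on $\varepsilon$ or the network. For small $\varepsilon$, we have $\sum_{E\ni e}y_E\le3$ for every $e$.

Let $Q$ be a common denominator of the finitely many possible weights. Put $h=\varepsilon^2$ and $D=Q/h$. Record $Qy_E$ successes for each $E$, and add failed singleton trials until every $N_e$ equals $D$. For small $\varepsilon$, this log is regular and $D$-bounded.

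In the variable $\lambda=p/h$, iteration (1) becomes
$$\Psi_h(\lambda)=S\mu,\qquad \mu_e=\sum_{E\ni e}\frac{y_E\lambda_e}{\varphi_E},\qquad \varphi_E=\frac{1-\prod_{e'\in E}(1-h\lambda_{e'})}{h}.\tag{6}$$
Write $\lambda(E)=\sum_{e\in E}\lambda_e$. For $e\in E$,
$$\lambda_e\le\varphi_E,\qquad \frac{\lambda(E)}{1+h\lambda(E)}\le\varphi_E\le\lambda(E).\tag{7}$$
In particular, $\mu$ and $\Psi_h(\lambda)$ always lie in $(0,3]^n$.

### 4.2 Analysis of One Iteration

Singleton terms in (6) are constants, so $\Psi_h$ does not depend on the gap coordinates. We describe the remaining coordinates by
$$\Lambda_{ij}=\lambda^+_{ij}+\lambda^-_{ij},\qquad z_{ij}=\lambda^+_{ij}/\Lambda_{ij}.$$

Put $T_{jl}=B_{jl}u_l/r_j$ and $\nu_j=u_jr_j/Z$. The matrix $T$ is stochastic and reversible with respect to $\nu$. Since $\kappa_0\ge\kappa_1>0$, it is irreducible and has a positive diagonal. It therefore contracts vectors of $\nu$-mean zero by a factor $1-\gamma<1$ in the norm $\|\cdot\|_\nu$ of $L^2(\nu)$.

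Define the shares and the deviations by
$$x_i=\sum_j\nu_jz_{ij},\qquad \zeta=(z_i-x_i\mathbf 1,\ \Lambda_i-r)_{i\le k}.$$
The readout is $\xi=8x-4$. It is continuous, and it is easy to approximate because $\nu$ is a fixed vector.

Let $\|\zeta\|$ be the largest $\nu$-norm of the $2k$ components of $\zeta$. Let $\widetilde T$ apply $T$ to the first component of each pair and send the second to zero. Then $\|\widetilde T\zeta\|\le(1-\gamma)\|\zeta\|$. Derivatives below are measured in the operator norms induced by $\|x\|_\infty$ and $\|\zeta\|$.

**Lemma 3.** *Uniformly for $\lambda\in(0,4]^n$, the coordinates of $\Psi_h(\lambda)$ satisfy*
$$x'=x+\varepsilon G(x,\zeta)+O(\varepsilon^2),\qquad \zeta'=\widetilde T\zeta+O(\varepsilon),\tag{8}$$
*where $G$ is bounded and independent of $\varepsilon$, and $G(x,0)=\widehat V(x)$. For some constant $\zeta_0>0$, on the set $\Omega=\{x\in[0,1]^k,\ \|\zeta\|\le\zeta_0\}$, the first two derivatives of $G$ are bounded and the error bounds in (8) also hold for first derivatives.*

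*Proof.* Put $z^+=z$, $z^-=1-z$ and
$$g^\pm_{ij}=\frac56+\sum_{P\ni(i,\pm,j)}\frac{Y_P\lambda^\pm_{ij}}{\lambda(P)}=O(1).$$
By (7), $\mu^\pm_{ij}=u_jz^\pm_{ij}+\varepsilon g^\pm_{ij}+O(\varepsilon^2)$.

Consider a row of $S$ belonging to a block. By the choice of $\Gamma$, it agrees with $B$ on that block up to $O(\varepsilon^2)$, and it gives total weight $O(\varepsilon^2)$ to other blocks. Gap hyperedges have $\mu_e=\varepsilon^2$. Hence
$$\Psi_h(\lambda)^\pm_{ij}=r_j(Tz_i^\pm)_j+\varepsilon(Bg_i^\pm)_j+O(\varepsilon^2).$$
Adding the two signs gives $\Lambda'_i=r+\varepsilon B(g_i^++g_i^-)+O(\varepsilon^2)$. Dividing gives
$$z'_{ij}=(Tz_i)_j+\frac{\varepsilon}{r_j}\Big[(1-(Tz_i)_j)(Bg_i^+)_j-(Tz_i)_j(Bg_i^-)_j\Big]+O(\varepsilon^2).$$
Since $\nu T=\nu$, this proves (8), with $G_i$ equal to the sum over $j$ of $u_j/Z$ times the bracket.

At $\zeta=0$ we have $Tz_i=x_i\mathbf 1$, $\lambda^+_{ij}=r_jx_i$ and $\lambda^-_{ij}=r_j(1-x_i)$. Symmetry of $B$ gives $u\cdot Bg=r\cdot g$. Thus
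$$G_i(x,0)=\frac{(1-x_i)\,r\cdot g_i^+-x_i\,r\cdot g_i^-}{Z},$$
and substituting $g_i^\pm$ yields (4).

Finally, at $\zeta=0$, every pair and every probe has $\lambda(E)$ bounded below by a positive constant. This persists on $\Omega$ for small $\zeta_0$. Also, $\varphi_E-\lambda(E)$ is $h$ times a polynomial of bounded degree with bounded coefficients. So on $\Omega$, each of $\mu_e$, $g^\pm_{ij}$ and $G_i$ is a rational function of boundedly many coordinates, with denominators bounded away from zero. (These formulas remain meaningful at points of $\Omega$ where some $\lambda_e\le0$.) The estimates on the rows of $S$ do not involve $\lambda$. Every expansion above can therefore be differentiated with the same bounds. ∎

### 4.3 Proof of Theorem 1

Choose a constant $A$ large enough that $\gamma A$ exceeds the constants in the bounds on $\zeta$ below, and then take $\varepsilon$ small. By (8), the condition $\|\zeta\|\le A\varepsilon$ is preserved by the iteration. Under this condition, Lemma 3, (3) and (5) give
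$$\big|\xi'_i-\xi_i-\varepsilon(\chi(\xi_i)f_i(\xi)-\xi_i)\big|\le\varepsilon\delta/2+O(\varepsilon^2).\tag{9}$$

**(a)** Put $\eta=h\varepsilon^2$. An $\eta$-fixed point satisfies $\|\Psi_h(\lambda)-\lambda\|_\infty\le\varepsilon^2$. Thus $\lambda\in(0,4]^n$, and $(x',\zeta')$ is within $O(\varepsilon^2)$ of $(x,\zeta)$. By (8), $\gamma\|\zeta\|=O(\varepsilon)$, so $\|\zeta\|\le A\varepsilon$. Now (9) gives $|\chi(\xi_i)f_i(\xi)-\xi_i|\le\delta$. This forces $|\xi_i|\le1+\delta$, and hence $\chi(\xi_i)=1$.

**(b)** At a constant vector, the two members of the $j$th pair each receive credit $\vartheta u_j$ from it, for a common $\vartheta\in[1/2,1]$. All other credits are $O(\varepsilon)$. So after one step $z=1/2+O(\varepsilon)$ and $\lambda\in(0,3]^n$. By (8), after two steps $x=1/2+O(\varepsilon)$ and $\|\zeta\|\le A\varepsilon$.

Thus $\|\xi^2\|_\infty\le\delta$, and (9) applies for all $t\ge2$ with right side at most $\varepsilon\delta$. By induction $\|\xi^t\|_\infty\le1+\delta$. Hence $\chi=1$ along the orbit, which proves (2).

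**(c)** Let $\mathcal C$ be the set of $(x,\zeta)$ with $\xi$ in the box of $\xi^*$ and $\|\zeta\|\le A\varepsilon$. It is compact and convex. For small $\varepsilon$ it lies in $\Omega$, and its block coordinates lie in $(0,4]$. On $\mathcal C$, (9) gives
$$\|\xi'-\xi^*\|_\infty\le(1-\varepsilon)/4+\varepsilon\delta\le1/4,$$
so $\mathcal C$ is invariant.

On the box, the derivative of $V$ is $-I$. Lemma 3 and (5) therefore give a constant $C$ such that, on $\mathcal C$,
$$\|\partial_xx'\|\le1-\frac\varepsilon2,\qquad \|\partial_\zeta x'\|,\ \|\partial_x\zeta'\|\le C\varepsilon,\qquad \|\partial_\zeta\zeta'\|\le1-\gamma+C\varepsilon.$$
In the norm $\max(\|x\|_\infty,4C\|\zeta\|)$, the full derivative has norm at most
$$\max\big(1-\varepsilon/4,\ 1-\gamma+C\varepsilon+4C^2\varepsilon\big)<1.$$
So the iteration is a contraction of $\mathcal C$.

By the proof of (a), every fixed point with readout in the box belongs to $\mathcal C$. By the proof of (b), so does every iterate with $t\ge2$ and readout in the box. The gap coordinates are continuous functions of the preceding block coordinates. The claim follows. ∎

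## 5 Hardness Results

Fix a nontrivial kernel. In each theorem below, the constants $D$ and $\eta$ depend only on that kernel. Let $\sigma_{a,b}:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,a]$ and equal to 1 on $[b,\infty)$. Write $\sigma=\sigma_{1/4,3/4}$.

### 5.1 Computing the Estimate

We reduce from Pure-Circuit, which is PPAD-complete [17]. Its variables take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. Every gate has three distinct variables and is of one of two types.

- NOR has inputs $a,b$ and output $c$. If $a=b=0$, then $c=1$. If $a=1$ or $b=1$, then $c=0$.
- PURIFY has input $a$ and outputs $b,c$. At least one output is in $\{0,1\}$. If $a\in\{0,1\}$, then $b=c=a$.

The task is to satisfy all gates.

**Theorem 2.** *There are constants $D$ and $\eta>0$ such that finding an $\eta$-fixed point for a regular $D$-bounded log is PPAD-hard. If the kernel can be evaluated to any precision in polynomial time, the problem is PPAD-complete.*

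*Proof.* First replace repeated uses of an input variable by the leaves of a tree of PURIFY gates. Such a tree copies the values 0 and 1, so a solution of the new instance restricts to a solution of the old one. Each variable is now an input of at most one gate.

Make each variable a node. For NOR, use $f_c=(1-\sigma(\xi_a))(1-\sigma(\xi_b))$. For PURIFY, use $f_b=\sigma_{1/4,1/2}(\xi_a)$ and $f_c=\sigma_{1/2,3/4}(\xi_a)$. Apply Theorem 1.

Given an $\eta$-fixed point, compute its readout to within $\delta$. Decode a computed value as 0 if it is at most $0.1$, as 1 if it is at least $0.9$, and as $\bot$ otherwise. A variable decoded as 0 has $\xi_i\le0.15$, and one decoded as 1 has $\xi_i\ge0.85$. By Theorem 1(a), a variable with $f_i(\xi)\in\{0,1\}$ is decoded as $f_i(\xi)$. All the implications required by the gates follow. In addition, a PURIFY gate has $f_b=1$ if $\xi_a\ge1/2$ and $f_c=0$ otherwise, so one of its outputs is in $\{0,1\}$.

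For membership, $\Psi$ is an efficiently computable self-map of $[1/D,1]^n$, with Lipschitz constant bounded in terms of $D$. Finding an approximate fixed point of such a map is in PPAD [18]. ∎

### 5.2 Deciding Uniqueness

**Theorem 3.** *For some constant $D$, deciding whether $\Psi$ has exactly one fixed point on a regular $D$-bounded log is coNP-hard.*

*Proof.* 3-SAT remains NP-complete when each variable occurs at most four times [19]. Given such a formula with $s$ variables and $m\ge1$ clauses, create nodes $v_1,\dots,v_s$ and $b_1,\dots,b_{m+s}$. We use the same symbols for their values.

For $j\le m$, let $C_j=1-\prod(1-\sigma(\pm v_i))$. The product runs over the literals of clause $j$, with the minus sign for negated literals. For $j>m$, let $C_j=1$. The rules are
$$f_{b_1}=C_1,\qquad f_{b_j}=\sigma(b_{j-1})\,C_j\quad(j>1),\qquad f_{v_i}=\sigma(b_{m+i})\big(\sigma(v_i)-\sigma(-v_i)\big).$$

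The origin is a rest point. A satisfying assignment, written as $v\in\{-1,1\}^s$ with all $b_j=1$, gives another rest point with a disjoint box. In that case there are at least two fixed points, by Theorem 1(c).

Suppose that the formula is unsatisfiable, and consider the readout of any fixed point. The signs of the $v_i$, with ties broken arbitrarily, falsify some clause $j$, so $C_j=0$. Theorem 1(a) gives $|b_j|\le\delta$, and then inductively $|b_l|\le\delta$ for all $l\ge j$. Hence $|v_i|\le\delta$ for all $i$. It follows that $C_1=\dots=C_m=0$ and $|b_l|\le\delta$ for all $l$.

Every fixed point thus has its readout in the box of the origin. By Theorem 1(c), there is exactly one. ∎

### 5.3 Deciding Convergence

**Theorem 4.** *For some constant $D$, deciding whether EMS converges from a constant vector on a regular $D$-bounded log is PSPACE-hard. The choice of the constant vector does not matter.*

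*Proof.* By padding, some PSPACE-complete language is decided by a fixed deterministic one-tape machine that uses only its input cells. Assume that it halts on the first cell, and that halting configurations stay unchanged.

Encode a configuration by bits $a_i$, with boundedly many per cell. Each bit $F_i(a)$ of the next configuration then depends on at most three adjacent cells. Let one *accept bit* equal 1 exactly in accepting configurations. By complementing other bits, we may assume that the initial configuration is all zeros.

**A Boolean network.** One machine step is performed by the instructions $b_i:=F_i(a)$ for all $i$, followed by $a_i:=b_i$ for all $i$. Write this list as $R_l:=H_l$ for $l=1,\dots,m$. Each register is written by exactly one instruction, and $H_l$ does not involve $R_l$.

Add control bits $c_1,\dots,c_{m+1}$, and give each bit a *target*:

- The target of $R_l$ is $H_l$ if $(c_l,c_{l+1})=(1,0)$, and its current value otherwise.
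- The target of $c_{l+1}$ is 0 if $c_l=0$, is 1 if $c_l=1$ and $R_l=H_l$, and is its current value otherwise.
- The target of $c_1$ is 1 if $c_{m+1}=0$ or the accept bit is 1, and is 0 otherwise.

Call a bit *unstable* if it differs from its target. Start from all zeros and repeatedly flip an unstable bit. The following table lists the cases that occur, with $1\le l\le m$.

| Control bits | Unstable bit |
|---|---|
| $0^{m+1}$ | $c_1$ |
| $1^l0^{m+1-l}$ | $R_l$ if $R_l\ne H_l$, and otherwise $c_{l+1}$ |
| $1^{m+1}$ | none if the accept bit is 1, and otherwise $c_1$ |
| $0^l1^{m+1-l}$ | $c_{l+1}$ |

At most one bit is ever unstable, and a bit is stable immediately after it flips. If the machine accepts, the run reaches a state with no unstable bit. Otherwise $c_1$ flips forever.

**A smooth network.** For $a\in\{0,1\}$, let $\omega_a:\mathbb R\to[0,1]$ be smooth, equal to 1 within distance $1/8$ of $a$, and equal to 0 at distance at least $1/4$.

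Write the target of bit $l$ as $\beta_l(\alpha,y)$. Here $y$ is its own value, and $\alpha$ lists the values of its other inputs. Extend $\beta_l$ affinely to $y\in[0,1]$, and define
$$f_l(\xi)=\sigma(\xi_l)+\sum_\alpha\Big(\prod_j\omega_{\alpha_j}(\xi_j)\Big)\big(\beta_l(\alpha,\sigma(\xi_l))-\sigma(\xi_l)\big).$$
At most one product is nonzero, so $f_l\in[0,1]$. The rules come from a finite set, and the degrees are bounded. Apply Theorem 1.

**The simulation.** Suppose that $\|\xi^t-X\|_\infty\le1/4$ for a Boolean state $X$ of the run. This holds at $t=2$ for the initial state. Let $i$ be the unstable bit of $X$, and consider the period during which $|\xi_i-(1-X_i)|>1/4$.

As long as the other coordinates are within $1/4$ of $X$, only the pattern $\alpha$ given by $X$ can contribute to a rule. Hence $f_l=X_l$ for every $l\ne i$, and (2) gives
$$|\xi_l^{t+1}-X_l|\le(1-\varepsilon)|\xi_l^t-X_l|+\varepsilon\delta.$$
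These coordinates therefore stay within $1/4$ of $X$. If the period lasts long enough, they enter and remain within $1/8$.

From then on $f_i=1-X_i$, because the target of $i$ is the same before and after its flip. By (2), the period must end. When it ends, $\xi$ is within $1/4$ of the next Boolean state.

Thus the readout follows the entire run. A state with no unstable bit is a rest point, so if the machine accepts, EMS converges by Theorem 1(c). Otherwise the readout of $c_1$ is infinitely often at most $1/4$ and infinitely often at least $3/4$. Since the readout is continuous on $[1/D,1]^n$, EMS does not converge. ∎

**Corollary 1.** *Theorems 2–4 also hold for the Poisson EMS iteration of [2],*
$$\lambda\mapsto S\big(\lambda\circ \mathbf P^{\mathsf T}(y/\mathbf P\lambda)\big),$$
*where $\circ$ and the division are entrywise. Here $\mathbf P$ has column sums 1 and boundedly many nonzero entries in each row and column, and the counts $y$ are bounded positive integers.*

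*Proof.* Index the rows of $\mathbf P$ by the candidate sets, and put $\mathbf P_{Ee}=c_E\mathbf 1[e\in E]$. Take $c_E=1/D$ for $|E|>1$, and choose $c_{\{e\}}>0$ so that column $e$ sums to 1. The factors $c_E$ cancel, and the iteration is (6) with $\varphi_E=\lambda(E)$.

This is the case $h=0$ of (7), so the analysis of Section 4 applies unchanged, with tolerance $\varepsilon^2$ in part (a). Multiplying the counts by $Q$ only rescales the iterates. On these instances the iteration is a Lipschitz self-map of a cube bounded away from zero, which gives membership in PPAD. ∎

## 6 Construction of SIG with a Guarantee

Information can still be shared between similar hyperedges efficiently, if the S-step is changed. Let $S$ be any row-stochastic matrix with positive diagonal, arising from any embedding. Following [10], introduce parameters $\theta\in\mathbb R^n_{>0}$ and smooth them geometrically:
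$$w_e=\prod_j\theta_j^{S_{ej}},\qquad p_e=1-\exp(-w_e),\qquad W_E=\sum_{e\in E}w_e.$$
Put $d=S^{\mathsf T}N$, and iterate
$$\widetilde K_e=\sum_{E\ni e}\frac{m_Ew_e}{1-\exp(-W_E)},\qquad \theta'_j=\frac{(S^{\mathsf T}\widetilde K)_j}{d_j}.\tag{10}$$
With $\psi(W)=\log(\exp W-1)$, define
$$\Phi(\theta)=\sum_Em_E\psi(W_E)-d\cdot\theta.$$

This is the SIG log-likelihood of $p$, minus the penalty $\sum_eN_e((S\theta)_e-w_e)$. The penalty is nonnegative by the arithmetic-geometric mean inequality, and it vanishes for constant $\theta$.

**Theorem 5.** *For every regular log, $\Phi$ has a unique maximizer $\theta^*$, and (10) converges to it from every positive start. If $\theta^0=\mathbf 1$ and $L=\sum_eN_e$, then*
$$\Phi(\theta^*)-\Phi(\theta^t)\le\frac{L^2\log(1+L)+L}{t+1}.$$

*Proof.* **Existence and uniqueness.** The singleton failures bound the log-likelihood by $-\sum_ew_e$, so
$$\Phi(\theta)\le-\sum_e(S\theta)_e.\tag{11}$$
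The singleton successes force $\Phi\to-\infty$ at the boundary of the orthant. Hence the superlevel sets are compact, and a positive maximizer exists. Stationarity says exactly that it is a fixed point of (10).

Each $w_e$ is concave in $\theta$, and $\psi$ is increasing and strictly concave. So $\Phi$ is concave, and the singleton terms force any two maximizers to have the same $w$. By (10), they coincide.

**Ascent.** The function $\tau(W)=W\psi'(W)=W/(1-\exp(-W))$ is positive and increasing. Thus $\psi$ is convex and increasing as a function of $\log W$. It follows that $\sum_Em_E\psi(W_E)$ is convex in $\log\theta$, and its gradient in those variables is $(d_j\theta'_j)_j$. With $\rho_j=\theta'_j/\theta_j$, this gives
$$\Phi(\theta')-\Phi(\theta)\ge\sum_jd_j\theta_j(\rho_j\log\rho_j-\rho_j+1)\ge0.\tag{12}$$

**Rate.** Let
$$H(\theta)=\sum_jd_j\Big(\theta_j^*\log\frac{\theta^*_j}{\theta_j}-\theta_j^*+\theta_j\Big)\ge0.$$
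For fixed $j$, the weights $m_ES_{ej}w_e^*\psi'(W_E^*)$, taken over pairs with $e\in E$, sum to $d_j\theta_j^*$. The corresponding weighted average of
$$\frac{w_e\,\psi'(W_E)}{w_e^*\,\psi'(W_E^*)}$$
is $\theta'_j/\theta_j^*$. Apply Jensen's inequality to the logarithm and sum over $j$. Using
$$\sum_e\widetilde K_e^*\log\frac{w_e}{w_e^*}=\sum_jd_j\theta_j^*\log\frac{\theta_j}{\theta_j^*},$$
we obtain
$$\sum_jd_j\theta_j^*\log\frac{\theta'_j}{\theta_j}\ge\sum_Em_E\,\tau(W_E^*)\log\frac{\psi'(W_E)}{\psi'(W_E^*)}.$$

Also $d\cdot\theta'=\sum_Em_E\tau(W_E)$ and $d\cdot\theta^*=\sum_Em_E\tau(W_E^*)$. Therefore
$$H(\theta)-H(\theta')-\big(\Phi(\theta^*)-\Phi(\theta)\big)\ge\sum_Em_E\big(\ell_E(W_E)-\ell_E(W_E^*)\big),$$
where $\ell_E=\tau(W_E^*)\log\psi'-\tau+\psi$. Its derivative is
$$\ell_E'=\frac{\psi''}{\psi'}\big(\tau(W_E^*)-\tau\big).$$
Since $\psi''<0$ and $\tau$ increases, $\ell_E$ is minimized at $W_E^*$. So the right side above is nonnegative.

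Summing over iterations and using (12) gives $\Phi(\theta^*)-\Phi(\theta^t)\le H(\theta^0)/(t+1)$. Compactness and uniqueness then imply $\theta^t\to\theta^*$.

Finally, $\Phi(\mathbf 1)\ge-L$, so (11) gives $\sum_e(S\theta^*)_e\le L$. Hence $d\cdot\theta^*\le L^2$ and $w_e^*\le L$. By (10),
$$\theta_j^*\le\max_e\widetilde K_e^*/N_e\le\tau(L)\le1+L.$$
Since $\sum_jd_j=L$, we conclude that $H(\mathbf 1)\le L^2\log(1+L)+L$. ∎

**Corollary 2.** *For the trivial kernel and any regular log, $\Psi$ has exactly one fixed point. For $0<\eta\le1$, an $\eta$-fixed point is found within $3L/\eta^2+1$ iterations of (10).*

*Proof.* When $S=I$, we have $\Psi(p)_e/p_e=\rho_e$. Fixed points of $\Psi$ have $p_e<1$ by regularity, so they correspond to the stationary points of the concave function $\Phi$. There is exactly one.

Starting from $\theta^0=\mathbf 1$, the singleton successes ensure $d_e\theta_e\ge1$ at every step. If $p$ is not an $\eta$-fixed point, then $|\rho_e-1|>\eta$ for some $e$, and (12) increases $\Phi$ by at least $\eta^2/3$. The total increase is at most $L$. ∎

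## 7 Conclusion

Linear kernel smoothing turns a tractable estimation problem into a PPAD-complete one, and makes uniqueness and convergence hard to decide. This holds at every fixed bandwidth, both for SIG and for the original Poisson model. Geometric smoothing keeps a concave objective and gives SIG learning a global guarantee.

The lower bounds are worst-case results, and their constants are large and unoptimized. They are compatible with the good behavior of EMS reported in experiments. Identifying properties of real logs that explain this behavior remains open.
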